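# The Exact Discovery Cost of Persistent Candidate LinUCB

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent Candidate LinUCB (PC-LinUCB; Tong et al., 2026) scores only $k$ retained actions and $q$ random challengers out of $K$ actions in each round. With $n=(K-k)/q$, its regret is known to exceed the usual learning term by at most $O(n\log K)$, while the known lower bound is $\Omega(n)$. We show that, with a mildly enlarged confidence radius, the worst-case discovery cost is
$$\Theta\big(n\log(2+n/k)\big).$$
The logarithm therefore disappears exactly when $kq$ is of order $K-k$ or larger. The lower bound also holds for the original radius, and comes from an instance on which the optimal action is repeatedly evicted. The upper bound rests on a near-monotonicity property of ordinary LinUCB scores. For $k=1$, we also prove that every policy has worst-case expected discovery cost $\Omega(n\log n)$, and $\Omega(n\log\log n)$ already under unit Gaussian noise.

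## 1 Introduction

Optimistic algorithms for linear bandits compute an upper confidence bound for every action in every round (Abbasi-Yadkori et al., 2011). When the number of actions $K$ is large, it is natural to score only a few of them and to ask how much regret this adds.

Tong et al. (2026) study this question for PC-LinUCB, which retains its $k$ highest-scoring candidates and draws $q$ uniform challengers per round. A given inactive action appears once every $n=(K-k)/q$ rounds on average. They bound the regret by the standard learning term plus a discovery cost $O(n\log(K-k))$. Their lower bound of $\Omega(n)$ charges only for the first appearance of the optimal action. These bounds leave open whether the logarithm is real, and they show almost no benefit from retaining more than one action.

Three other lines of work are related. Lower bounds for streaming bandits also exploit the loss of a good arm from a small memory (Agarwal et al., 2022; He et al., 2024), but there the limited resource is the number of passes, and waiting for an arm is free. Lower bounds for optimism under full access concern the learning term (Lattimore and Szepesvári, 2017; Xu, 2026), which is negligible in our examples. Lazy implementations of GP-UCB use the monotonicity of posterior variances, or of scores while feedback is withheld (Desautels et al., 2012; Calandriello et al., 2020). We need to control scores while feedback arrives.

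In this work, we determine how far the discovery bound of Tong et al. can be improved. We make three contributions.

- We construct instances on which PC-LinUCB has regret $\Omega(n\log(n/k))$ although both standard learning terms are $o(n)$. The existing bound is thus tight for every split of a budget $k+q\le K^{1/2-\epsilon}$.
- We prove a matching upper bound for a mildly enlarged radius. In particular, the cost is $O(n)$ when $kq\ge K-k$.
- We show that with one active action no policy removes the logarithm in expectation. Hence the $\Omega(n)$ lower bound for the policy class is not tight.

## 2 Problem Formulation and Algorithm

### 2.1 Problem Setting

We use the model of Tong et al. (2026). Action $i\in[K]$ has a known feature $x_i\in\mathbb R^d$ and mean $\mu_i=\langle x_i,\theta^\star\rangle\in[-1,1]$, where $\|x_i\|_2\le L$ and $\|\theta^\star\|_2\le S$. Playing $I_t$ returns $Y_t=\mu_{I_t}+\eta_t$, with conditionally $R$-sub-Gaussian noise.

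Let $i^\star$ be an optimal action with mean $\mu^\star$. Write $\Delta_i=\mu^\star-\mu_i$, let $\Delta_{\min}$ be the smallest positive gap, and let $R_T=\sum_{t\le T}\Delta_{I_t}$. The history after round $t$ is $\mathcal F_t$.

### 2.2 Confidence Sets and Optimistic Scores

Set $V_t=\lambda I+\sum_{r\le t}x_{I_r}x_{I_r}^\top$ and $\widehat\theta_t=V_t^{-1}\sum_{r\le t}x_{I_r}Y_r$. For a radius $\beta$, define
$$\sigma_t(i)=\|x_i\|_{V_t^{-1}},\qquad U_t(i)=\langle x_i,\widehat\theta_t\rangle+\beta\sigma_t(i),\qquad a_t=\sigma_{t-1}(I_t).$$
With $\iota=\log(1+TL^2/(\lambda d))$, the radius of Tong et al. at confidence level $1/T$ is
$$\beta_0=R\sqrt{d\iota+2\log T}+\sqrt\lambda S.$$

We use two results of Abbasi-Yadkori et al. (2011, Theorem 2 and Lemmas 10–11). First, with probability at least $1-1/T$,
$$\|\widehat\theta_t-\theta^\star\|_{V_t}\le\beta_0\quad\text{for all }t\le T.\tag{1}$$
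Second, every action sequence satisfies
$$\sum_{t\le T}\log(1+a_t^2)\le d\iota,\qquad \sum_{t\le T}\min\{2,2\beta a_t\}^2\le\Lambda:=8\max\{\beta^2,1\}\,d\iota.\tag{2}$$

The problem-independent and problem-dependent learning terms are $\sqrt{\Lambda T}$ and $\Lambda/\Delta_{\min}$. We write $\mathcal L$ for their minimum.

We call $\beta$ *conservative* if $\beta\ge\max\{2\beta_0,\,R\log(KT)\}$. When $4d\iota\ge\log^2(KT)$, this only requires doubling $\beta_0$.

### 2.3 Persistent Candidate LinUCB

Fix $1\le k<K$ and $1\le q\le K-k$, and put $n=(K-k)/q$. PC-LinUCB starts from an active set $\mathcal A_0$ of size $k$ and clipped scores $\widetilde U_0=U_0$. Round $t$ has three steps.

1. Draw a uniform $q$-subset $\mathcal R_t$ of $[K]\setminus\mathcal A_{t-1}$. The candidates are $\mathcal D_t=\mathcal A_{t-1}\cup\mathcal R_t$.
2. Set $\widetilde U_t(i)=\min\{\widetilde U_{t-1}(i),U_{t-1}(i)\}$ for $i\in\mathcal D_t$. Other clipped scores are unchanged.
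3. Rank the candidates by $\widetilde U_t$, breaking ties arbitrarily. Play the first, and retain the first $k$ as $\mathcal A_t$.

For $\beta=\beta_0$, Theorems 1 and 2 of Tong et al. give, with probability at least $1-1/T-\delta'$,
$$R_T\le\mathcal L+2\big\lceil n\log\big((K-k)/\delta'\big)\big\rceil.\tag{3}$$
We often use their Lemma 5: a fixed set of $y$ inactive actions avoids $\mathcal R_t$ with probability at most $(1-1/n)^y$.

## 3 Regret Analysis

### 3.1 Main Results

**Theorem 1 (Lower bound).** *Let $n/k$ be sufficiently large, and fix any $\mathcal A_0$. There are a horizon $T$ and a noiseless instance with $L=1$, $\|\theta^\star\|_2\le1/2$ and $\Delta_{\min}=1/4$ on which PC-LinUCB with $\lambda=1/100$ and $\beta=1/10$ satisfies*
$$\mathbb P\Big(R_T\ge\frac n{144}\log\frac nk\Big)=1-o(1),\qquad \sqrt{\Lambda T}+\frac{\Lambda}{\Delta_{\min}}=o(n).$$
*The asymptotics are as $n/k\to\infty$, uniformly in $K,k,q$.*

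This radius equals $\beta_0$ for $(R,S)=(0,1)$, and it is conservative for $(R,S)=(0,1/2)$. The example therefore applies both to (3) and to the next theorem.

**Theorem 2 (Upper bound).** *There is an absolute constant $C$ such that, for every instance, $T\ge2$ and $\beta>\beta_0$, PC-LinUCB satisfies*
$$\mathbb E[R_T]\le6\mathcal L+\frac{C\beta}{\beta-\beta_0}\,n\left[\log\Big(2+\frac nk\Big)+\frac{R^2\log^2(KT)}{\beta^2}\right].$$

**Corollary 3 (Exact discovery cost).** *Let $n$ exceed an absolute constant. The supremum of $\mathbb E[R_T]-6\mathcal L$ over instances, horizons, regularizers and conservative radii is $\Theta(n\log(2+n/k))$.*

*Proof.* Theorem 2 gives the upper bound, and Theorem 1 gives the lower bound when $n/k$ is large. For bounded $n/k$, take $d=1$, $\theta^\star=1/2$, one initially inactive feature equal to $1$, and all other features zero. With no noise, $T=\lceil n\rceil$ and the parameters of Theorem 1, the expected regret is $\Omega(n)$ and $\mathcal L=O(\log n)$. ∎

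### 3.2 Proof Sketch

**Repeated eviction.** To evict $i^\star$, some $k$ candidates must outrank it at once. Actions that outrank it on arrival are played immediately, so they rarely accumulate. We instead use decoys that share a score slightly *below* that of $i^\star$. They fill the other $k-1$ slots without being played.

The score of $i^\star$ decreases slowly and eventually crosses theirs. If another decoy arrives in that round, $i^\star$ is evicted. Otherwise one decoy is played, and a shared coordinate moves all remaining decoys back below $i^\star$. Each attempt thus consumes only one decoy.

An eviction costs about $n$ rounds, during which a constant fraction of the decoys is consumed. This repeats $\Omega(\log(n/k))$ times.

**Near-monotone scores.** Call a round *empty* if every candidate scores below $\mu^\star$. In a typical empty round only $O(n)$ actions would score at least $\mu^\star$, since otherwise one would have been sampled. Reducing their number to $k$ takes $O(n\log(2+n/k))$ empty rounds, after which they cannot evict $i^\star$.

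The difficulty is that other actions may rise above $\mu^\star$ before they are sampled and clipped. The following lemma, valid for any policy, limits such rises. Let $\varepsilon_t=\langle x_{I_t},\widehat\theta_{t-1}-\theta^\star\rangle$ and $\Phi_t=\sum_{r\le t}\varepsilon_r^2/(1+a_r^2)$.

**Lemma 4 (Near-monotonicity).** *We have $\mathbb E[\Phi_T]\le\beta_0^2$. With probability at least $1-1/T$, for all $i$ and all $0\le s\le t\le T$,*
$$U_t(i)-U_s(i)\le\frac{\sigma_s(i)}{\beta}\Big[\Phi_t-\Phi_s+2R^2\log(KT^2)\Big].\tag{4}$$

Up to the noise term, all actions share one bounded budget for rises. We restart the counting argument whenever a rise could matter, and charge the restart to this budget.

## 4 Tradeoff Between Retention and Discovery

### 4.1 Unavoidable Regret with One Active Action

Consider the policy class of Tong et al. (2026, Section 4.1). Challengers are uniform, and the policy chooses $I_t$ and $\mathcal A_t$ from $\mathcal D_t$ by any randomized rule. It knows all features and has unlimited computation.

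**Theorem 5 (All policies, $k=1$).** *There are absolute constants $c,H_0>0$ with the following property. Let $k=1$, $n\ge2$, $R\ge1$ and $d\le K$, and suppose that*
$$H:=\min\{d,\ R^2\log d,\ T/n\}\ge H_0.$$
*For every policy in the class, there is a $d$-dimensional instance with $L=S=1$, $\Delta_{\min}=1/3$ and $\mathcal N(0,R^2)$ noise on which $\mathbb E[R_T]\ge c\,n\log H$.*

Take $d=\lceil n^{1/8}\rceil$ and $T=\lceil n^{9/8}\rceil$. The bound is $\Omega(n\log n)$ for $R^2=n^{1/8}$ and $\Omega(n\log\log n)$ for $R=1$. In both cases, the learning terms with $\lambda=1$ and $\beta=O(\beta_0)$ are $O(n^{3/4}\log n)$. Thus, at $k=1$, no policy with these learning terms improves the order in Corollary 3.

The obstacle is that testing a challenger quickly requires releasing the best known action. A policy that keeps it can sample each challenger only once every $n$ rounds on average.

### 4.2 Active Set and Challenger Budget

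Fix a budget $B=k+q$ with $K/B$ large. By Corollary 3, the best split has discovery cost
$$\Theta\Big(\frac KB\log\Big(2+\frac K{B^2}\Big)\Big),$$
and the even split attains this order. Bound (3) instead suggests spending almost the whole budget on challengers. At $B=\sqrt K$, the choice $k=1$ costs $\Theta(\sqrt K\log K)$, whereas the even split costs $\Theta(\sqrt K)$.

## 5 Limitations

Theorem 2 requires $\beta>\beta_0$, so for the original radius we prove only the lower bound. The instance in Theorem 1 is high-dimensional and is shown to tolerate only very small noise. Theorem 5 concerns expected regret with $k=1$, and we do not claim that it is tight at unit noise.

---

**Appendix Contents.** Auxiliary notation is local to each appendix.

- Appendix A: Proof of the Regret Lower Bound
- Appendix B: Proof of the Regret Upper Bound
- Appendix C: Proof of the Lower Bound for One Active Action

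## A Proof of the Regret Lower Bound

### A.1 The Instance

Let $\omega=(n/k)^{1/16}$, so that $k=n\omega^{-16}$ and $n\ge\omega^{16}$. All inequalities below are for sufficiently large $\omega$. Set
$$s=\lceil n/\omega^4\rceil,\qquad \tau=\lceil\omega^6\rceil,\qquad g=\frac\omega s,\qquad \xi=\frac1{200\tau s^2},$$
$$t_0=(10\tau s^2)^{2/3},\qquad T=2\lceil7g/\xi\rceil,\qquad f(j)=\frac{\beta}{\sqrt{t_0+j}}.$$
Then $s\ge\omega^{12}$, $T=\Theta(n\omega^3)$, and $t_0/T=\Theta((s/\tau)^{1/3}/\omega)\to\infty$. Since $\xi=\beta/(2t_0^{3/2})$,
$$\xi/3\le f(j)-f(j+1)\le\xi\qquad(0\le j<T).\tag{5}$$

Choose $v_\infty\in[f(0)-2g,\,f(0)-g]$ and put $b=1/4+v_\infty$. By (5), $0<f(T/2)<v_\infty$. Also $b\in[1/4,1/3]$.

Let $u,u',e_0,\dots,e_s$ be an orthonormal basis, and let $\theta^\star=-u/3-u'/4$, which has norm $5/12$. The actions are as follows.

| Action | Feature | Mean |
|---|---|---|
| $i^\star$ | $\sqrt{\lambda/t_0}\,e_0$ | $0$ |
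| decoy $j\in[s]$ | $\tfrac34u+be_j$ | $-1/4$ |
| $K-s-1$ fillers | $u'$ | $-1/4$ |

There are at least $k$ fillers, and we label the actions so that $\mathcal A_0$ consists of fillers.

Here $d=s+3$ and $\iota=O(\log\omega)$. Hence $\Lambda=O(n\omega^{-4}\log\omega)$ and $\sqrt{\Lambda T}=O(n\sqrt{(\log\omega)/\omega})$. Both learning terms are $o(n)$.

Call a decoy *fresh* if it has not been played.

**Lemma 6 (Scores).** *For all but finitely many choices of $v_\infty$, the refreshed scores have the following properties.*

1. *After $j$ plays, $i^\star$ has score $f(j)$.*
2. *All fresh decoys have a common score $v>v_\infty$, which never increases and never equals the score of $i^\star$.*
3. *Playing a fresh decoy lowers $v$ by at least $2\tau\xi$. Once at least $s/\omega$ decoys have been played, $v\le v_\infty+g/2$.*
4. *From round 2 onward, all other actions have negative scores.*

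*Proof.* Item 1 holds because $x_{i^\star}$ is orthogonal to $\theta^\star$ and to all other features.

Suppose decoy $j$ has been played $N_j$ times. Taking the Schur complement of the coordinates $e_1,\dots,e_s$ gives $\lambda u^\top V^{-1}u=1/P$, where
$$P=1+\sum_j\frac{(9/16)N_j}{\lambda+N_jb^2}.$$
For a fresh decoy, $V^{-1}e_j=e_j/\lambda$. Since $\widehat\theta=\theta^\star-\lambda V^{-1}\theta^\star$ and $\beta=\sqrt\lambda$, its score is
$$v=-\frac14+\frac1{4P}+\sqrt{b^2+\frac9{16P}}.$$
This exceeds $v_\infty$ and never increases, so clipping does not change it. For fixed play counts it is strictly increasing in $b$. Excluding finitely many values of $b$ therefore rules out ties with $f$, which proves item 2.

Each played decoy contributes between $4$ and $9$ to $P$. Thus $P\le10s$, and a first play lowers $1/(4P)$ by at least $1/(100s^2)=2\tau\xi$. Also $v-v_\infty\le2/P$, which is at most $g/2$ when $P\ge4s/\omega$. This proves item 3.

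Fillers initially have score $1$ and all other scores are smaller, so a filler is played in round 1. Any played feature $x$ has $\|x\|_{V^{-1}}\le1$, and $\|\widehat\theta-\theta^\star\|_V\le\beta$. Fillers and played decoys therefore score at most $-1/4+2\beta<0$. ∎

### A.2 Visits of the Optimal Action

We use the following terms.

- Round $t$ is *absent* if $i^\star\notin\mathcal A_{t-1}$. A *visit* is a maximal run of non-absent rounds.
- The *margin* is the current score of $i^\star$ minus $v$. It decreases only when $i^\star$ is played, and then by at most $\xi$.
- A *crossing* is a round of a visit that starts with negative margin.
- An *arrival* is a round in which a fresh decoy is sampled.

Let $W=\lfloor(n/2)\log\omega\rfloor$. Stop the process after round $T$, after the $W$th absent round, or once fewer than $s/\omega$ decoys are fresh, whichever comes first.

Before stopping, at least $s/\omega-k$ fresh decoys are inactive. Each round is therefore an arrival with conditional probability at least $\alpha=\omega^{-5}/2$. Put $p_0=(1+\tau)(1-\alpha)^{\tau-1}=e^{-\Omega(\omega)}$. This bounds the probability that $\tau$ successive rounds contain fewer than two arrivals.

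Let $E_1$ be the event that $i^\star$ is not sampled while fewer than $s/\omega$ decoys have been played.

**Lemma 7 (Initial margin).** *We have $\mathbb P(E_1)=1-O(1/\omega)$. On $E_1$, the margin is at least $2\tau\xi$ when $i^\star$ is first sampled.*

*Proof.* Run until $i^\star$ is sampled or $\lceil s/\omega\rceil$ decoys have been played. Each round of this phase is an arrival with probability at least $s/(2n)$. After round 1, every arrival either ends the phase or plays a fresh decoy. The expected length of the phase is thus $O(n/\omega)$. Each of its rounds samples $i^\star$ with probability $1/n$, which gives the first claim. On $E_1$, the margin is at least $g/2\ge2\tau\xi$ by Lemma 6. ∎

Call a visit *short* if it has at most $2k+\tau$ crossings and, when $k\ge2$, a fresh decoy is played at each of them.

**Lemma 8 (Visits are short).** *Condition on a history at the start of a visit in which $E_1$ holds and all earlier visits were short. Then this visit is short with probability $1-e^{-\Omega(\omega)}$.*

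*Proof.* If $k=1$, an arrival at a crossing evicts $i^\star$. The visit has more than $\tau$ crossings with probability at most $(1-\alpha)^\tau$.

Let $k\ge2$. A crossing that follows a play of $i^\star$ at positive margin has margin above $-\xi$. If it plays a fresh decoy, the margin rises above $(2\tau-1)\xi$. The next $\tau+1$ rounds in which $i^\star$ is a candidate then have positive margin, so they play and retain $i^\star$.

Visits end only at crossings. By Lemma 7 and induction over the earlier crossings, the first $\tau$ rounds of this visit contain no crossing. Call them window 1. If the $j$th crossing plays a fresh decoy and does not end the visit, the next $\tau$ rounds also contain no crossing. Call them window $j+1$.

A window is *bad* if it is completed with fewer than two arrivals, and *good* otherwise. Given the past, each window is bad with probability at most $p_0$. Except with probability
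$$\sum_{j\ge1}2^jp_0^{j/4}=e^{-\Omega(\omega)},$$
at most $j/4$ of the first $j$ windows are bad, for every $j$. Assume this holds.

Let $h_j$ count the fresh active decoys at the start of the $j$th crossing, and let $G_j$ indicate that window $j$ is good. At positive margin, fresh decoys rank directly below $i^\star$. At a crossing that retains $i^\star$, all fresh candidates are retained and at most one is played. Hence
$$h_1\ge\min\{k-1,2G_1\},\qquad h_{j+1}\ge\min\{k-1,\ h_j-1+2G_{j+1}\}.$$

Call a crossing *loaded* if $h_j=k-1$. If none of the first $j$ crossings is loaded, the recursion gives
$$h_j\ge\tfrac32j-(j-1)=j/2+1.$$
Inductively, these crossings all play fresh decoys, and a visit that lasts long enough has a loaded crossing among its first $2k$.

An arrival at a loaded crossing puts at least $k$ fresh decoys above $i^\star$ and ends the visit. If there is no arrival and the next window is good, the next crossing is loaded again. The $\tau$ windows after the first loaded crossing are all good except with probability $\tau p_0$.

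Whether a round is a loaded crossing is determined before its challengers are drawn. So $\tau$ loaded crossings pass without an arrival with probability at most $(1-\alpha)^\tau$. Outside these exceptional events, the visit is short. ∎

### A.3 Proof of Theorem 1

By Lemmas 7 and 8, the first $\lfloor\omega\rfloor$ visits are short with probability $1-o(1)$. The expected number of times $i^\star$ is sampled in the first $W$ absent rounds is at most $(\log\omega)/2$. By Markov's inequality, this number is at most $\omega$ with probability $1-o(1)$. There are then at most $\omega$ visits.

We next show that, with probability $1-o(1)$, at least $2s/\omega$ decoys are never sampled in an absent round. In each absent round, give every active decoy a distinct inactive non-decoy as its proxy, which is possible since $K-k\ge s$. Inactive decoys are their own proxies. Mark a decoy when its proxy is sampled. If there are fewer than $W$ absent rounds, add independent draws of the same kind.

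In each draw, a decoy escapes marking with conditional probability $1-1/n$, and a pair escapes with probability at most $(1-1/n)^2$. The number of unmarked decoys thus has mean $s(1-1/n)^W\ge s\omega^{-2/3}$ and variance at most its mean. Chebyshev's inequality proves the claim.

Work on the intersection of these events. We rule out two of the three reasons for stopping.

**Fresh decoys do not run out.** An unmarked decoy can lose its freshness only by being played at a crossing or by being active at the end of a visit. This accounts for at most $\omega(3k+\tau)\le s/\omega$ decoys. At least $s/\omega$ decoys therefore remain fresh.

**The horizon does not come first.** Every non-crossing round of a visit plays $i^\star$ at positive margin. Since $f(T/2)<v_\infty$, there are at most $T/2$ such rounds. There are at most $\omega(2k+\tau)<T/4$ crossings and at most $W<T/4$ absent rounds. The total is below $T$.

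Hence $W$ absent rounds occur. All but at most $\omega$ of them cost $1/4$, so
$$R_T\ge\frac{W-\omega}4\ge\frac{n\log\omega}9=\frac n{144}\log\frac nk.\qquad∎$$

**Small noise.** The proof uses only strict comparisons between $i^\star$, the fresh decoys and the remaining actions, over finitely many action sequences. Scores are continuous in the observations and in $\beta$. For each $(K,k,q)$, the conclusion therefore persists under independent Gaussian noise of sufficiently small variance, with the corresponding radius $\beta_0$ for $S=1$.

## B Proof of the Regret Upper Bound

### B.1 Proof of Lemma 4

The ridge update is $\widehat\theta_r-\widehat\theta_{r-1}=V_r^{-1}x_{I_r}(\eta_r-\varepsilon_r)$. Expanding $Q_r=\|\widehat\theta_r-\theta^\star\|_{V_r}^2$ gives the standard online regression identity (cf. Azoury and Warmuth, 2001)
$$Q_r-Q_{r-1}=\eta_r^2-\frac{(\eta_r-\varepsilon_r)^2}{1+a_r^2}.$$
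Given the past and $I_r$, the noise has mean zero and variance at most $R^2$. Taking expectations, summing, and using (2),
$$\mathbb E[\Phi_T]\le Q_0+R^2\,\mathbb E\sum_r\frac{a_r^2}{1+a_r^2}\le\lambda S^2+R^2d\iota\le\beta_0^2.$$

For (4), fix $s$ and $i$ with $x_i\ne0$, and put $c_r=x_i^\top V_r^{-1}x_{I_r}$. By the Sherman–Morrison formula, $\sigma_{r-1}(i)^2-\sigma_r(i)^2=c_r^2(1+a_r^2)$. Therefore
$$\sigma_s(i)-\sigma_t(i)\ge\frac1{2\sigma_s(i)}\sum_{s<r\le t}c_r^2(1+a_r^2).$$
With $\kappa=\beta/(4\sigma_s(i))$, this gives
$$U_t(i)-U_s(i)\le\sum_{s<r\le t}\big[-c_r\varepsilon_r-\kappa c_r^2(1+a_r^2)\big]+\sum_{s<r\le t}\big[c_r\eta_r-\kappa c_r^2\big].$$

Maximizing each summand over $c_r$ bounds the first sum by $(\Phi_t-\Phi_s)/(4\kappa)$.

If $R=0$, the second sum is nonpositive. Otherwise, the exponential of $2\kappa/R^2$ times this sum is a supermartingale in $t$, because $\kappa$ is $\mathcal F_s$-measurable and $c_r$ is fixed before $\eta_r$. By the maximal inequality, the sum stays below $R^2\log(KT^2)/(2\kappa)$ except with probability $1/(KT^2)$. A union bound over $i$ and $s<T$ proves (4). ∎

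### B.2 Empty Rounds

Let $u_t(i)=\min\{\widetilde U_{t-1}(i),U_{t-1}(i)\}$ be the score that $i$ would have as a candidate in round $t$. It is $\mathcal F_{t-1}$-measurable. Put $g_t=u_t(I_t)$ and $Z_t=\mathbf 1\{g_t<\mu^\star\}$.

The one-step calculation in the next lemma follows Lemma 6 of Tong et al. (2026). We apply it to a restricted set and stop when $k$ actions remain.

**Lemma 9 (Empty rounds in a block).** *Consider a block of consecutive rounds starting at $s$, such that membership of round $t$ is determined by $\mathcal F_{t-1}$. Let $M\subseteq[K]$ be determined by $\mathcal F_{s-1}$. Suppose that, throughout the block, $u_t(i^\star)\ge\mu^\star$ and $u_t(i)<\mu^\star$ for all $i\notin M$. Then*
$$\mathbb E\Big[\sum_{t\in\text{block}}Z_t\ \Big|\ \mathcal F_{s-1}\Big]\le2n\log(1+|M|/k)+n.$$

*Proof.* Let $m_t$ count the actions in $M\setminus\mathcal A_t$ with $\widetilde U_t\ge\mu^\star$. Fix a round $t$ of the block and condition on $\mathcal F_{t-1}$.

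Let $x$ count the active actions with $u_t\ge\mu^\star$. Among the actions counted by $m_{t-1}$, let $y$ have $u_t\ge\mu^\star$ and let $r$ have $u_t<\mu^\star$. Let $y'$ and $r'$ be the numbers sampled from these two groups. The retention rule gives
$$m_t=m_{t-1}-r'-y'+(x+y'-k)_+\le m_{t-1}.$$

Write $a=\mathbb E[Z_t\mid\mathcal F_{t-1}]$. If $x\ge1$, then $a=0$. If $x=0$, then $a=\mathbb P(y'=0)\le1/(1+y/n)$, so $1-a\ge ay/n$. In that case the expected decrease of $m_t$ is at least $r/n+1-a$. In both cases,
$$\mathbb E[m_{t-1}-m_t\mid\mathcal F_{t-1}]\ge a\,m_{t-1}/n.$$

When $m_{t-1}>k$, the non-increasing potential $\log(k+m_t)$ decreases by at least $(m_{t-1}-m_t)/(2m_{t-1})$. Its expected decrease is thus at least $a/(2n)$. Telescoping bounds the expected number of empty rounds with $m_{t-1}>k$ by $2n\log(1+|M|/k)$.

After the first empty round with $m_{t-1}\le k$, at most $k$ actions of $M$ have clipped score at least $\mu^\star$. Once $i^\star$ is sampled again, it stays active for the rest of the block. This stage, including its first round, has at most $n$ empty rounds in expectation. ∎

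### B.3 Proof of Theorem 2

Call round $t$ *regular* if (1) and (4) hold for all times up to $t-1$. This is determined by $\mathcal F_{t-1}$. All rounds are regular with probability at least $1-2/T$, so irregular rounds contribute at most $4$ to the expected regret. The sums below run over regular rounds, in which $u_t(i)\ge\mu_i$ for every $i$.

**Bounded rises.** Set
$$A=\frac{2\beta}{\beta-\beta_0},\qquad \phi_t=\frac{A\Phi_t}{\beta^2},\qquad \gamma=\frac{2AR^2\log(KT^2)}{\beta^2}.$$
Then $A\ge2$ and $\mathbb E[\phi_T]\le A$. If $U_s(i)\le\mu^\star$, then (1) gives $(\beta-\beta_0)\sigma_s(i)\le U_s(i)-\mu_i\le2$. Thus $\beta\sigma_s(i)\le A$, and (4) becomes
$$U_t(i)\le U_s(i)+\phi_t-\phi_s+\gamma.\tag{6}$$

**Regret decomposition.** Let $m=\lceil2n\rceil$. Let $M_t$ consist of the $m$ actions with largest $u_t$, and let $h_t$ be the $m$th largest value. If $m>K$, set $M_t=[K]$ and $h_t=-\infty$. Define the *depth* $z_t=\min\{2,(\mu^\star-h_t)_+\}$.

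The event $g_t<h_t$ requires all of $M_t$ to be inactive and unsampled. Its conditional probability is at most $e^{-2}$.

Let $\psi_t=(\mu^\star-g_t)_+$. Since $I_{t-1}$ is a candidate in round $t$, we have $\psi_t\le\Delta_{I_{t-1}}\le2$, with the convention $\Delta_{I_0}=2$. Hence
$$\psi_t\le z_tZ_t+\Delta_{I_{t-1}}\mathbf 1\{g_t<h_t\}.$$

Also $\Delta_{I_t}\le\psi_t+2\beta a_t$. So either $\Delta_{I_t}\le2\psi_t$ or $\Delta_{I_t}\le2\min\{2,2\beta a_t\}$. Rounds of the second kind contribute at most $2\sqrt{\Lambda T}$, by (2) and Cauchy–Schwarz. They also contribute at most $4\Lambda/\Delta_{\min}$, since $\Delta_{I_t}\le\Delta_{I_t}^2/\Delta_{\min}$. Therefore
$$\mathbb E[R_T]\le4+4\mathcal L+2\,\mathbb E\sum_tz_tZ_t+2e^{-2}\big(2+\mathbb E[R_T]\big).$$
Rearranging,
$$\mathbb E[R_T]\le6\mathcal L+3\,\mathbb E\sum_tz_tZ_t+7.\tag{7}$$

**Epochs.** Scan the regular rounds in order. If no epoch is open and $z_s>2\gamma$, open one at round $s$, with depth $z=z_s$ and set $M=M_s$. It continues through the regular rounds $t$ as long as
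$$z_t\le2z\qquad\text{and}\qquad\phi_{t-1}-\phi_{s-1}\le z/2.$$
The first round that violates either condition lies outside the epoch and may open the next one.

Every $i\notin M$ has $u_s(i)\le\mu^\star-z$. If $\widetilde U_{s-1}(i)\le\mu^\star-z$, clipping keeps its score below $\mu^\star$. Otherwise $U_{s-1}(i)\le\mu^\star-z$, and (6) gives $u_t(i)\le\mu^\star-z/2+\gamma<\mu^\star$ throughout the epoch.

Lemma 9 therefore applies. Conditionally on its start, the epoch contributes at most $2z\,[2n\log(1+m/k)+n]$ to $\mathbb E\sum_tz_tZ_t$.

**Sum of the depths.** An epoch ended by $z_t>2z$ is immediately followed by one of more than twice the depth. Group the epochs into maximal chains of this kind. The depths in a chain sum to at most twice its last depth.

The last epoch of a chain either runs to the final regular round, with $z\le2$, or ends with $z<2(\phi_{t-1}-\phi_{s-1})$. These increments cover disjoint time intervals. All depths therefore sum to at most $4\phi_T+4$, which has expectation at most $6A$.

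**Remaining rounds.** Outside the epochs, $z_t\le2\gamma$. Apply Lemma 9 to the block of all regular rounds with $M=[K]$. Combining the two contributions,
$$\mathbb E\sum_tz_tZ_t\le12A\big[2n\log(1+m/k)+n\big]+2\gamma\big[2n\log(1+K/k)+n\big].$$
Since $m\le3n$, substitution into (7) proves the theorem. ∎

## C Proof of the Lower Bound for One Active Action

We use the second-moment method for mixtures (see Ingster and Suslina, 2003), with a likelihood ratio that also changes the law of the challengers.

**Instances.** Let $p=1/n\le1/2$ and $m=d-1$. Actions $0,1,\dots,m$ have orthonormal features $e_0,\dots,e_m$, and all other features are zero. Under $\mathbb P_0$, let $\theta^\star=e_0/3$. Under $\mathbb P_j$ for $j\in[m]$, let $\theta^\star=e_0/3+2e_j/3$.

We consider only the first $T'=\lfloor nH/8\rfloor\le T$ rounds. Put $x=\lfloor(n/4)\log H\rfloor$, so that $(1-p)^{-x}\le e^{2px}\le\sqrt H$.

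Call round $t$ *released* if $\mathcal A_{t-1}\ne\{0\}$, and let $X$ count these rounds. Then
$$\mathbb E_0[R_T]\ge\tfrac13(1-p)\,\mathbb E_0[X]\ge\mathbb E_0[X]/6.$$
If $\mathbb E_0[X]\ge x/4$, the theorem follows. Assume otherwise, so that $\mathbb P_0(X\le x)\ge3/4$.

Let $\mathcal J\subseteq[m]$ contain the actions that are initially active or that ever directly replace action $0$. Between two such events, action $0$ must be sampled in a released round. Hence
$$\mathbb E_0|\mathcal J|\le1+p\,\mathbb E_0[X]\le\log d.$$

**Likelihood ratios.** Let $L_j=d\mathbb P_j/d\mathbb P_0$ on the history of $T'$ rounds. Define $M_j$ as a product with one factor for each round $t$, given by the first rule that applies.

1. If $j$ was active at some time up to $t-1$, the factor is $1$.
2. If $t$ is among the first $x$ released rounds, the factor is $\mathbf 1\{j\notin\mathcal R_t\}/(1-p)$.
3. If $I_t=j$, the factor is the density ratio of $\mathcal N(2/3,R^2)$ to $\mathcal N(0,R^2)$ at $Y_t$. Otherwise it is $1$.

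Under $\mathbb P_0$, each factor has conditional mean one, so $\mathbb E_0[M_j]=1$. Under rule 2, its conditional second moment is $1/(1-p)$. Under rule 3, action $j$ is inactive and is played with probability at most $p$. The second moment is then at most $1+p(e^{4/(9R^2)}-1)\le1+p/R^2$.

Dividing $M_j^2$ by the product of these conditional moments gives a variable of mean one. Bounding the product pathwise yields
$$\mathbb E_0[M_j^2]\le(1-p)^{-x}e^{pT'/R^2}\le\sqrt H\,e^{H/(8R^2)}\le d^{5/8}.$$

For $i\ne j$, the product of their round-$t$ factors has conditional mean at most one. Under rule 2, both actions avoid $\mathcal R_t$ with probability at most $(1-p)^2$. Under rule 3, at most one is played. If rule 1 applies to either action, only one factor remains. Thus $\mathbb E_0[M_iM_j]\le1$, and $\overline M=m^{-1}\sum_jM_j$ has variance at most $\nu:=d^{5/8}/m$.

By Cauchy–Schwarz, $m^{-1}\mathbb E_0\sum_{j\in\mathcal J}M_j\le\sqrt{\nu\log d}$. Since $d\ge H_0$ is large,
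$$\frac1m\sum_j\mathbb E_0\big[M_j\mathbf 1\{X\le x,\ j\notin\mathcal J\}\big]\ge\frac34-\sqrt\nu-\sqrt{\nu\log d}\ge\frac12.\tag{8}$$

**A missed optimal action.** Let $B_j$ be the event that $j$ is never active up to time $T'$. Suppose that $X\le x$, $j\notin\mathcal J$ and $M_j>0$. Then $j$ is not initially active, never replaces action $0$, and is never sampled in a released round. So $B_j$ holds, and
$$M_j=L_j(1-p)^{-X}\le\sqrt H\,L_j.$$
By (8), some $j$ satisfies $\mathbb P_j(B_j)=\mathbb E_0[L_j\mathbf 1_{B_j}]\ge1/(2\sqrt H)$.

Under $\mathbb P_j$, each round in which $j$ is inactive and unsampled costs at least $1/3$. Therefore
$$\mathbb E_j[R_T]\ge\frac{1-p}{3}\,T'\,\mathbb P_j(B_j)\ge\frac{T'}{12\sqrt H}=\Omega(n\sqrt H).$$
This is at least $c\,n\log H$, which proves Theorem 5. ∎
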